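# An Interior-Point Method with Dimension Exponent 1/p for ℓ_p-Nonexpansive Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear complementarity problems, absolute value equations, accretive matrices, interior-point algorithms, polynomiality, lower bounds.

## Abstract

A horizontal linear complementarity problem is monotone exactly when a Cayley transform of its data is nonexpansive in $\ell_2$. Path following then takes $O(\sqrt n)$ Newton steps per digit of accuracy. We suppose instead that the transform is nonexpansive in $\ell_p$ for a given $p\ge2$, and we change the central path accordingly. If a solution of norm at most a known $R$ exists, then $O(p^2n^{1/p}\log(nR/\varepsilon))$ Newton steps give accuracy $\varepsilon$. From a well-centered point, a strictly feasible version takes $O(p\,n^{1/p})$ steps per digit.

For fixed $p$, the latter bound is optimal up to a factor $\log n$ among methods whose steps stay in a fixed-width neighborhood defined by one monotone homogeneous function of the complementary pairs. For every $p>2$, methods confined to such a neighborhood of the classical central path can need $2^{n-2}$ steps.

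## 1 Introduction

Ji, Potra, Tapia and Zhang [8] analyzed a primal-dual Newton method for

$$Mx+Ny=h,\qquad XYe=0,\qquad (x,y)\ge0, \tag{1.1}$$

where $M,N\in\mathbf R^{n\times n}$, $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e$ is the vector of ones. For convex quadratic programs and monotone linear complementarity problems (LCP) they proved an $O(nL)$ iteration bound. They also proved superlinear convergence, provided that the iterates converge to a strictly complementary solution. The sharper bound $O(\sqrt nL)$ is available for monotone LCP [12], and it is compatible with quadratic convergence [18].

The complexity proof in [8] rests on one property of the data, established in its Lemma 3.3: $u^Tv\ge0$ whenever $Mu+Nv=0$. This gives a Euclidean estimate of the Newton step. What the algorithm needs, however, is a bound on the largest relative component of the step, and the dimension is the price of the conversion. In this paper we determine that price when the Euclidean norm is replaced by another $\ell_p$ norm.

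Fix $2\le p<\infty$. We call the pair $(M,N)$ **$p$-nonexpansive** if

$$Mu+Nv=0\quad\Longrightarrow\quad\|u-v\|_p\le\|u+v\|_p. \tag{1.2}$$

For $p=2$ this is the property used in [8]. Taking $v=-u$ shows that $M-N$ is nonsingular. Put

$$z=x-y,\quad w=x+y,\quad A=-(M-N)^{-1}(M+N),\quad b=2(M-N)^{-1}h .$$

Then (1.2) says that $\|A\|_p\le1$, and (1.1) becomes the absolute value equation (cf. [15])

$$z=Aw+b,\qquad w=|z|. \tag{1.3}$$

Conversely, every $A$ and $b$ arise in this way, from $M=I-A$, $N=-(I+A)$ and $h=b$.

We prove the following for $p$-nonexpansive pairs.

1. If a solution with $\|z_*\|_p\le R$ exists and $R$ is known, then $O(p^2n^{1/p}\log(nR/\varepsilon))$ Newton steps give accuracy $\varepsilon$. No interior point, strict complementarity or condition number is involved. From a well-centered point, a strictly feasible version takes $O(p\,n^{1/p})$ steps per digit (Theorem 4.1).
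2. Under an additional nonsingularity assumption, the method yields the exact solution after finitely many steps (Theorem 5.1).
3. The exponent $1/p$ is optimal among methods whose steps stay in one of the neighborhoods defined in Section 6. These treat all coordinates alike but may otherwise surround very different paths (Theorem 6.1).
4. For every $p>2$, methods that stay near the classical central path, including that of [8], can need exponentially many steps (Theorem 6.2).

The first result extends to solvable standard LCP with $\ell_p$-accretive matrices. One consequence is the exponent $1/8$ for the fourth-order finite-difference obstacle problem in any space dimension. Its matrix is not diagonally dominant.

Earlier extensions of the monotone theory measure the failure of monotonicity by the handicap $\kappa$ [11]. Ma, Végh and Vladu [14] recently obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ steps per digit, and E.-Nagy and Végh [6] optimize $\kappa$ over diagonal scalings. None of these bounds is below $\sqrt n$. For symmetric M-matrices, Vladu [16] obtained $\tilde O(n^{1/3})$ iterations, and Chen, Peng and Wang [4] gave a nearly linear time graph algorithm for the Laplacian case. Bubeck, Cohen, Lee and Li [2] obtained the exponent $|1/2-1/p|$ for $\ell_p$ regression. That is a different question, in which $p$ specifies the objective.

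The ingredients of our method have precedents. For $p=2$ our smoothing function is that of Chen and Harker [3], which Xu and Burke [17] used in a polynomial method. Its $p$-norm version was applied to absolute value equations by Jiang and Zhang [9]. Regularized central paths appear in Zhao and Li [19]. What we believe to be new is the matching of the smoothing exponent to the norm in (1.2), the resulting estimate of the Newton step (Lemma 3.1), and the complexity bounds.

Subscripts $i,j$ denote components, and scalar functions act on vectors componentwise. We work in exact real arithmetic with powers and roots, and we count linear systems. A pair $(x,y)$ is an **$\varepsilon$-solution** if $Mx+Ny=h$ and $\|\min(x,y)\|_p\le\varepsilon$. Note that $2\min(x,y)=w-|z|$. Condition (1.2) is assumed throughout.

Section 2 describes the algorithm and Section 3 selects its parameters. Polynomiality, finite termination and the lower bounds are proved in Sections 4, 5 and 6. Section 7 contains concluding remarks.

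## 2 Algorithm

We replace the centrality condition $x_iy_i=\mu$ by

$$(x_i+y_i)^p-|x_i-y_i|^p=\mu,\qquad i=1,\dots,n. \tag{2.1}$$

For $p=2$ this describes the classical path. In the variables $(z,w)$ it reads $w=\psi_\mu(z)$, where

$$\psi_\mu(t)=(|t|^p+\mu)^{1/p}.$$

To do without an interior point, we introduce a second parameter $\eta\in[0,1]$ and consider the system

$$z=Aw+b,\qquad w=(1-\eta)\psi_\mu(z).$$

Given $(z,w)$ and $(\mu,\eta)$, define

$$\psi=\psi_\mu(z),\quad r=w-(1-\eta)\psi,\quad s=(1-\eta)\psi_\mu'(z),\quad d=e-|s|,\quad S=\mathrm{diag}(s).$$

The Newton step is the solution of

$$\Delta z=A\Delta w,\qquad \Delta w=S\Delta z-r. \tag{2.2}$$

**Algorithm 1.** *Given $(z^0,w^0)$ with $z^0=Aw^0+b$, $\mu_0>0$ and $\eta_0\in[0,1]$. For $k=0,1,2,\dots$, do*

**Step 1** *Choose $\theta_k\in(0,1)$ and set $(\mu_{k+1},\eta_{k+1})=(1-\theta_k)(\mu_k,\eta_k)$.*

**Step 2** *Solve (2.2) at $(z^k,w^k)$ with the parameters $(\mu_{k+1},\eta_{k+1})$.*

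**Step 3** *Set $(z^{k+1},w^{k+1})=(z^k+\Delta z,\;w^k+\Delta w)$.*

In the original variables, (2.2) is

$$\begin{bmatrix}M&N\\ I-S&I+S\end{bmatrix}\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=\begin{pmatrix}0\\-r\end{pmatrix}.$$

This is the usual primal-dual system with different positive diagonal blocks. In particular, $A$ is never formed, and every iterate satisfies $Mx+Ny=h$.

We record three estimates. Let $m_i=\mu/\psi_i^p\in(0,1]$ and $g_i=1-|\psi_\mu'(z_i)|$. Then $g_i=1-(1-m_i)^{(p-1)/p}$. Since $1/2\le(p-1)/p\le1$, we have $m_i/2\le g_i\le m_i$. Therefore

$$d_i=\eta+(1-\eta)g_i,\qquad \max(\eta,m_i/2)\le d_i\le\eta+m_i. \tag{2.3}$$

Differentiating twice gives

$$0\le\psi_\mu''(t)=\frac{(p-1)\mu|t|^{p-2}}{\psi_\mu(t)^{2p-1}}\le\frac{(p-1)\mu}{\psi_\mu(t)^{p+1}}. \tag{2.4}$$

We use the local norm and the proximity measure

$$\|v\|_d=\Big(\frac1\mu\sum_id_i|v_i|^p\Big)^{1/p},\qquad \delta=\delta(z,w;\mu,\eta)=\|r/d\|_d .$$

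By (2.3), $d_i\psi_i^p/\mu\ge1/2$. Hence

$$|v_i|\le\sqrt2\,\psi_i\,\|v\|_d\qquad\text{for all } i. \tag{2.5}$$

## 3 Choices of Parameters

The first lemma takes the place of Lemma 3.3 in [8].

**Lemma 3.1** *System (2.2) has a unique solution, and $\|\Delta z\|_d\le\delta$.*

**Proof:** Any solution satisfies $|\Delta w_i|\le(1-d_i)|\Delta z_i|+d_i|r_i/d_i|$. By convexity of the $p$-th power,

$$|\Delta w_i|^p\le(1-d_i)|\Delta z_i|^p+d_i|r_i/d_i|^p.$$

Sum over $i$ and use $\|\Delta z\|_p\le\|\Delta w\|_p$. The result is $\sum_id_i|\Delta z_i|^p\le\sum_id_i|r_i/d_i|^p$, which is the asserted bound. For $r=0$ it forces $\Delta z=\Delta w=0$, so the system is nonsingular. □

**Lemma 3.2** *Suppose $\delta\le1/(20p)$. Let $\delta(\alpha)$ be the proximity of $(z+\alpha\Delta z,\,w+\alpha\Delta w)$ for the same parameters. Then $\delta(\alpha)\le2\delta$ for $\alpha\in[0,1]$, and $\delta(1)\le3p\delta^2$.*

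**Proof:** Let $\omega=\max_i|\Delta z_i|/\psi_i$. Lemma 3.1 and (2.5) give $\omega\le\sqrt2\,\delta\le1/(14p)$.

The function $\psi_\mu$ is 1-Lipschitz, so it is at least $(1-\omega)\psi_i$ between $z_i$ and $z_i+\Delta z_i$. Moreover, $(1-\omega)^{p+1}\ge1-(p+1)\omega\ge25/28$. By (2.3) and (2.4), on that interval

$$\psi_\mu''\le\frac{28}{25}\,\frac{(p-1)m_i}{\psi_i}\le\frac{3p\,d_i}{\psi_i}.$$

Let $d(\alpha)$ and $r(\alpha)$ be the values of $d$ and $r$ at the displaced point. The last bound and Taylor's theorem give

$$d_i(\alpha)\ge(1-3p\omega)d_i\ge\tfrac34d_i,\qquad |r_i(\alpha)-(1-\alpha)r_i|\le\tfrac32p\,\omega\,d_i|\Delta z_i|.$$

Since $\delta(\alpha)^p=\mu^{-1}\sum_i|r_i(\alpha)|^pd_i(\alpha)^{1-p}$, we obtain

$$\delta(\alpha)\le\tfrac43\|r(\alpha)/d\|_d\le\tfrac43(1-\alpha)\delta+2p\,\omega\,\delta\le\tfrac43(1-\alpha)\delta+3p\delta^2 .$$

Both assertions follow. □

The next lemma locates the points of small proximity.

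**Lemma 3.3** *Suppose $z=Aw+b$ and $\delta\le1/(10p)$.*

(i) *If $\eta=0$, then $(x,y)>0$ and $\mu/2\le w_i^p-|z_i|^p\le2\mu$ for all $i$. Also $\|\min(x,y)\|_p\le(n\mu)^{1/p}$.*

(ii) *If $\eta=\mu/R^p\le1$ and (1.3) has a solution with $\|z_*\|_p\le R$, then*

$$\|z\|_p\le4n^{1/p}R,\qquad\|\min(x,y)\|_p\le3(n\mu)^{1/p}.$$

**Proof:** Put $\rho=r/d$. By (2.3),

$$w_i=(1-\eta)(\psi_i+g_i\rho_i)+\eta\rho_i .$$

By (2.5), $\psi_i+g_i\rho_i=\psi_i(1+\chi_i)$ with $|\chi_i|\le m_i/(7p)$. Thus $1-m_i/2\le(1+\chi_i)^p\le1+m_i$. Since $m_i\psi_i^p=\mu$, there are numbers $\lambda_i\in[\mu/2,2\mu]$ such that

$$w_i=(1-\eta)\psi_{\lambda_i}(z_i)+\eta\rho_i,\qquad 0<\psi_{\lambda_i}(z_i)-|z_i|\le(2\mu)^{1/p}. \tag{3.1}$$

This proves (i).

For (ii), note that $d_i\ge\eta$ implies $\|\rho\|_p\le\delta R$. The triangle inequality for the $\ell_p$ norm in the plane gives

$$\big|\psi_{\lambda_i}(z_i)-|z_{*i}|\big|^p\le|z_i-z_{*i}|^p+2\mu .$$

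We have $z-z_*=A(w-|z_*|)$. Hence, by (3.1) and convexity,

$$\|z-z_*\|_p^p\le\big\|w-|z_*|\big\|_p^p\le(1-\eta)\big(\|z-z_*\|_p^p+2n\mu\big)+\eta(1+\delta)^pR^p .$$

Rearranging and dividing by $\eta$ yields $\|z-z_*\|_p^p\le2nR^p+(1+\delta)^pR^p$. Therefore

$$\|z\|_p\le(2n)^{1/p}R+(2+\delta)R\le4n^{1/p}R.$$

Finally, $\eta R\le\eta^{1/p}R=\mu^{1/p}$, so (3.1) gives

$$\big\|w-|z|\big\|_p\le(2n\mu)^{1/p}+\eta\big(\delta R+4n^{1/p}R\big)\le6(n\mu)^{1/p}.\qquad\square$$

**Lemma 3.4** *Suppose $z=Aw+b$ and $\delta\le3/(400p)$. Let*

$$\bar\theta=\frac1{600\,n^{1/p}}\ \text{ in case (i) of Lemma 3.3},\qquad \bar\theta=\frac1{2500\,p\,n^{1/p}}\ \text{ in case (ii)}. \tag{3.2}$$

*Then $\delta\big(z,w;(1-\bar\theta)\mu,(1-\bar\theta)\eta\big)\le1/(20p)$.*

**Proof:** Write $\theta=\bar\theta\le1/4$, and mark quantities for the new parameters by a tilde. We have $\tilde m_i\ge(1-\theta)m_i$, so (2.3) gives

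$$d_i\le\frac{\tilde\eta+\tilde m_i}{1-\theta}\le\frac{3\tilde d_i}{1-\theta}\le4\tilde d_i.$$

Also $\mu\le4\tilde\mu$. Consequently

$$\tilde\delta\le4\|\tilde r/d\|_d\le4\big(\delta+\|(\tilde r-r)/d\|_d\big).$$

It therefore suffices to show that $\|(\tilde r-r)/d\|_d\le1/(200p)$.

We have $\tilde r-r=(1-\eta)(\psi-\tilde\psi)-\theta\eta\tilde\psi$, where

$$0\le\psi_i-\tilde\psi_i=\psi_i\big(1-(1-\theta m_i)^{1/p}\big)\le\frac{\theta m_i\psi_i}{p(1-\theta)}\le\frac{3\theta}{p}\,d_i\psi_i .$$

Furthermore, by (2.3),

$$\|\psi\|_d^p\le n+\frac\eta\mu\big(\|z\|_p^p+n\mu\big).$$

In case (i) these estimates give $\|(\tilde r-r)/d\|_d\le3\theta n^{1/p}/p=1/(200p)$.

In case (ii), Lemma 3.3 gives $\|\psi\|_d^p\le(2+4^p)n\le5^pn$. Using $\eta\le d_i$, we find

$$\|(\tilde r-r)/d\|_d\le\theta\,(1+3/p)\,5n^{1/p}\le\frac1{200p}.\qquad\square$$

We can now specify the method.

**Algorithm 2.** *Run Algorithm 1 from one of the following starts.*

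- **Regularized start.** *Given $R>0$, take $w^0=0$, $z^0=b$, $\mu_0=R^p$ and $\eta_0=1$.*
- **Feasible start.** *Take $\eta_0=0$, and a given point and $\mu_0$ with $\delta(z^0,w^0;\mu_0,0)\le3/(400p)$.*

*Let $\bar\theta$ be the second value in (3.2) for the regularized start and the first value for the feasible start. In Step 1 choose any $\theta_k\in[\bar\theta,1)$ such that $\delta(z^k,w^k;\mu_{k+1},\eta_{k+1})\le1/(20p)$.*

Testing a trial value of $\theta_k$ costs $O(n)$ operations, so large reductions can be taken whenever they are admissible.

## 4 Polynomiality

**Theorem 4.1** *Let $(M,N)$ be $p$-nonexpansive, with $2\le p<\infty$.*

(a) *Suppose (1.1) has a solution with $\|x_*-y_*\|_p\le R$. Then Algorithm 2 with the regularized start is well defined. Its $k$-th iterate is an $\varepsilon$-solution whenever*

$$k\ge2500\,p^2n^{1/p}\ln\frac{3n^{1/p}R}{\varepsilon}.$$

(b) *Algorithm 2 with the feasible start is well defined. Its $k$-th iterate is an $\varepsilon$-solution whenever*

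$$k\ge600\,p\,n^{1/p}\ln\frac{(n\mu_0)^{1/p}}{\varepsilon}.$$

*Every point of the segment joining iterates $k$ and $k+1$ is strictly feasible and satisfies*

$$\mu_{k+1}/2\le(x_i+y_i)^p-|x_i-y_i|^p\le2\mu_{k+1},\qquad i=1,\dots,n.$$

**Proof:** We show by induction that $\delta(z^k,w^k;\mu_k,\eta_k)\le3/(400p)$. For the regularized start the initial proximity is zero, and $\eta_k=\mu_k/R^p\le1$ for all $k$. For the feasible start the initial bound is assumed, and $\eta_k=0$ for all $k$.

Given the bound at iteration $k$, Lemma 3.4 shows that $\theta_k=\bar\theta$ is admissible. For any admissible $\theta_k$, Lemma 3.2 bounds the next proximity by $3p/(20p)^2=3/(400p)$. This completes the induction.

Now $\mu_k\le\mu_0\exp(-k\bar\theta)$, and the iteration bounds follow from Lemma 3.3. Along each step the proximity is at most $1/(10p)$, by Lemma 3.2. So Lemma 3.3(i) gives the last assertion. □

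With the regularized start, the iterates may have negative components, of size at most $3(n\mu_k)^{1/p}$. This is what allows (a) to cover problems without interior points.

We turn to the standard LCP

$$y=Qx+q,\qquad\min(x,y)=0. \tag{4.1}$$

Let $J(u)=|u|^{p-2}u$. The matrix $Q$ is **$p$-accretive** if $J(u)^TQu\ge0$ for all $u$. Such matrices form a convex cone, and for $p=2$ they are the monotone matrices.

**Corollary 4.1** *Let $Q$ be $p$-accretive, with the data scaled so that $\|Q\|_p\le1$. Suppose (4.1) has a solution $x_*$, and a number $R\ge\max(\|x_*\|_p,\|q\|_p,\varepsilon)$ is known. Then an $x$ with $\|\min(x,Qx+q)\|_p\le\varepsilon$ can be found in*

$$O\big(p^2n^{1/p}\log(pnR/\varepsilon)\big)$$

*iterations. Each solves one system whose matrix is $Q$ plus a positive diagonal matrix.*

**Proof:** Put

$$\nu=\frac{\varepsilon}{34n^{1/p}R},\qquad \lambda=\frac{\nu}{4(p-1)},\qquad Q_\nu=Q+\nu I,\qquad B=I-\lambda Q_\nu .$$

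By Hölder's inequality, the second derivative of $\frac12\|\cdot\|_p^2$ in a direction $v$ is at most $(p-1)\|v\|_p^2$. Since $Q$ is accretive and $\|Q_\nu\|_p\le2$,

$$\|Bu\|_p^2\le\big(1-2\lambda\nu+4(p-1)\lambda^2\big)\|u\|_p^2=(1-\lambda\nu)\|u\|_p^2 .$$

Consider (1.1) with $M=I-B$, $N=-I$ and $h=-\lambda q$. If $v=u-Bu$, then

$$\|u-v\|_p=\|Bu\|_p\le\|u\|_p\le\|2u-Bu\|_p=\|u+v\|_p.$$

So the pair is $p$-nonexpansive. The problem has a solution $(\tilde x,\tilde y)$, where $\tilde x$ is the fixed point of the contraction $x\mapsto\max(Bx-\lambda q,0)$.

Let $u=\tilde x-x_*$. Complementarity in the two problems gives $u_i(Qu+\nu\tilde x)_i\le0$ for every $i$. By accretivity, $J(u)^T(u+x_*)\le0$, and hence $\|u\|_p\le R$. It follows that $\|\tilde x\|_p\le2R$, $\|\tilde y\|_p\le5R/4$ and $\|\tilde x-\tilde y\|_p\le4R$.

Apply Theorem 4.1(a) with radius $4R$ and accuracy $\lambda\varepsilon/2$. Since $\lambda\le1$, the output satisfies $\|\min(x,Q_\nu x+q)\|_p\le\varepsilon/2$. Also $x=\max(z,0)+\min(x,y)$, so Lemma 3.3 gives $\|x\|_p\le17n^{1/p}R$. Removing the term $\nu x$ thus changes the residual by at most $\varepsilon/2$. Eliminating $\Delta y$ from the Newton system gives a matrix of the stated form. □

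The next corollary exhibits problems for every exponent between $0$ and $1/2$. Its proof uses a form of the Stroock–Varopoulos inequalities (see [13]). Call a matrix *dominant* if it has a nonnegative diagonal and is weakly diagonally dominant by rows and by columns.

**Corollary 4.2** *Let $Q=P_+-P_-+C$, where all three matrices are dominant and $P_\pm$ are symmetric. Suppose $\vartheta P_+-P_-$ is positive semi-definite for some $\vartheta\in(0,1)$. Then $Q$ is $p$-accretive whenever*

$$\frac12\Big(1-\sqrt{\frac{1-\vartheta}{1+\vartheta}}\Big)\le\frac1p\le\frac12 .$$

*Under the remaining assumptions of Corollary 4.1, its bound holds for each such $p$.*

**Proof:** Put $\xi=1-2/p$ and $\hat a=|a|^{p/2}\,\mathrm{sign}(a)$. We claim that for real $a$ and $c$,

$$\big|(a-c)(J(a)-J(c))-(\hat a-\hat c)^2\big|\le\xi^2(\hat a-\hat c)^2. \tag{4.2}$$

This is clear if $ac=0$. Otherwise let $\tau=\ln|\hat a/\hat c|$ and $\sigma=\mathrm{sign}(ac)$. After division by $2|\hat a\hat c|$, (4.2) becomes $\cosh\xi\tau-1\le\xi^2(\cosh\tau-\sigma)$. This follows by comparing power series.

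The bilinear form of a symmetric dominant matrix is a nonnegative combination of the forms $u_iv_i$ and $(u_i\pm u_j)(v_i\pm v_j)$. So (4.2) gives

$$J(u)^T(P_+-P_-)u\ge\big[(1-\xi^2)-\vartheta(1+\xi^2)\big]\,\hat u^TP_+\hat u\ge0 .$$

For small $t>0$, the matrix $I-tC$ has $\ell_1$ and $\ell_\infty$ norms at most one. By the Riesz–Thorin theorem its $\ell_p$ norm is at most one. Differentiating $\|u-tCu\|_p^p$ at $t=0$ gives $J(u)^TCu\ge0$. □

For example, apply the fourth-order stencil $\frac1{12}(1,-16,30,-16,1)$ in every coordinate direction on any $n$-point subset of $\mathbf Z^D$, with zero values outside. Its matrix is $\frac43L_1-\frac1{12}L_2$, where $u^TL_ju$ sums the squared differences at distance $j$ along the axes. Since $4L_1-L_2$ is positive semi-definite, we may take $\vartheta=1/4$ and $p=8$. Corollary 4.1 then gives $O(n^{1/8}\log(nR/\varepsilon))$ iterations. The bound persists if a nonsymmetric dominant convection term is added.

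At the far end of the scale, a dominant $Q$ is $p$-accretive for every $p$. The choice $p=\max(2,\ln n)$ makes the factor $p^2n^{1/p}$ polylogarithmic in $n$.

## 5 Finite Termination

The local theory of [8] assumes strict complementarity. Here we assume instead that the problem is **regular**, meaning that $I-AT$ is nonsingular for every diagonal $T$ with entries in $[-1,1]$. This holds, for instance, if $\|A\|_p<1$. Let $\Lambda$ be the maximum of $\|(I-AT)^{-1}\|_p$ over these $T$.

We use a standard finishing step (cf. [7]). Let $\Sigma_k$ be the diagonal matrix of signs of $z^k$, with zeros counted as positive, and put

$$\hat z^k=(I-A\Sigma_k)^{-1}b.$$

**Theorem 5.1** *Assume the hypotheses of Theorem 4.1(a), and let the problem be regular. Let $\zeta$ be the least modulus of a nonzero component of $z_*$, with $\zeta=\infty$ if $z_*=0$. Then $\hat z^k=z_*$ as soon as $6\Lambda(n\mu_k)^{1/p}<\zeta$.*

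*If $M,N,h$ are integral, of total length $L\ge n$, one may take $R=2^{O(L)}$, and this occurs within $O(p^2n^{1/p}L)$ iterations.*

**Proof:** Write $|z^k|-|z_*|=T(z^k-z_*)$, with $T$ diagonal and $|T_{ii}|\le1$. Then

$$(I-AT)(z^k-z_*)=A(w^k-|z^k|).$$

By Lemma 3.3, $\|z^k-z_*\|_p\le6\Lambda(n\mu_k)^{1/p}$. If this is less than $\zeta$, then $\Sigma_kz_*=|z_*|$, and so $\hat z^k=z_*$.

For integral data, let

$$G(T)=(M-N)+(M+N)T=(M-N)(I-AT).$$

Its determinant is affine in each $T_{ii}$, never vanishes on the cube, and is an integer at the vertices. Therefore $|\det G(T)|\ge1$ throughout the cube. All minors of $G(T)$ are at most $2^{O(L)}$ in modulus, so $\Lambda\le2^{O(L)}$.

Finally, $z_*=2G(\Sigma)^{-1}h$ for some diagonal sign matrix $\Sigma$. Cramer's rule gives $\|z_*\|_p\le2^{O(L)}$ and $\zeta\ge2^{-O(L)}$. The count follows from $\mu_k\le R^p\exp(-k\bar\theta)$. □

## 6 Lower Bounds

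Call $f:(0,\infty)^2\to(0,\infty)$ a **gauge** if it is nondecreasing in each argument, positively homogeneous of degree one, and satisfies $f(1,1)=2$. Examples are $2x^ay^{1-a}$ for $0<a<1$, and

$$f_p(x,y)=\big((x+y)^p-|x-y|^p\big)^{1/p},\qquad\text{with } f_2(x,y)=2\sqrt{xy}.$$

For $\Gamma\ge1$ define

$$\mathcal N(f,\Gamma)=\Big\{(x,y)>0:\ Mx+Ny=h,\ \max_if(x_i,y_i)\le\Gamma\min_if(x_i,y_i)\Big\}.$$

The **level** of a point is $\max_if(x_i,y_i)$. Every gauge satisfies

$$0<w_i-|z_i|=2\min(x_i,y_i)\le f(x_i,y_i). \tag{6.1}$$

We bound from below the number of segments in a polygonal curve inside $\mathcal N(f,\Gamma)$, as in [1]. The examples combine a Klee–Minty type of folding with many redundant variables, a device used in [5].

**Lemma 6.1** *Let $c>0$, $E\ge0$ and $K\ge1$ satisfy $KE\le c\,2^{-K}$. Let $\bar w$ be a linear function of $w$, and suppose that the system $z=Aw+b$ includes the equations*

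$$z_1=c\,(\bar w-3/2),\qquad z_j=w_{j-1}-c\,2^{-j}\quad(2\le j\le K). \tag{6.2}$$

*Consider a polygonal curve in its solution space that starts with $\bar w\ge2$ and ends with $\bar w\le1$. Suppose $0\le w_j-|z_j|\le E$ for $1\le j\le K$ at all points of the curve where $\bar w\le2$. Then the curve has at least $2^{K-1}$ segments.*

**Proof:** Define $T_1(t)=c(t-3/2)$ and $T_j(t)=|T_{j-1}(t)|-c\,2^{-j}$. By induction, $T_j$ takes the values $\pm c\,2^{-j}$ alternately at the points $1+i\,2^{1-j}$, $0\le i\le2^{j-1}$, and is affine between them. Where $\bar w\le2$, (6.2) gives

$$|z_K-T_K(\bar w)|\le(K-1)E<c\,2^{-K}.$$

Consider the first times at which $\bar w$ reaches the $2^{K-1}+1$ grid points of $T_K$. These times are ordered, and $z_K$ alternates strictly in sign at them. Between consecutive times, $z_K$ must therefore have a strictly increasing or a strictly decreasing affine piece, in alternation. This requires $2^{K-1}$ segments. □

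**Theorem 6.1** *For all $p\ge2$, $n\ge2$ and $\Gamma\ge1$ there is a solvable, regular, $p$-nonexpansive problem of dimension $n$ with the following property. For every gauge $f$, every polygonal curve in $\mathcal N(f,\Gamma)$ from level at least $2\Gamma$ to level at most $1$ has at least*

$$\frac{n^{1/p}}{12\,\Gamma\log_2n}$$

*segments.*

**Proof:** Put $c=(n/2)^{1/p}$, and let $K$ be the largest integer with $2^K\le c/(2\Gamma\log_2n)$. If $K<1$, the asserted bound is less than one, and $A=0$, $b=0$ will do. Otherwise $1\le K\le\frac12\log_2n\le n/2$.

Impose $z_i=0$ for $i>K$. Let $\bar w$ be the mean of the $w_i$ with $i>K$, and impose (6.2). Since $c^p\le n-K$, we have

$$|c\,\bar w|^p\le\sum_{i>K}|w_i|^p.$$

Hence $\|A\|_p\le1$. After a reordering, $A$ is strictly triangular, so the problem is solvable and regular.

For $i>K$ we have $x_i=y_i$, and thus $f(x_i,y_i)=w_i$. Therefore, in $\mathcal N(f,\Gamma)$, the level lies between $\bar w$ and $\Gamma\bar w$. The curve starts with $\bar w\ge2$ and ends with $\bar w\le1$. By (6.1), we may take $E=2\Gamma$ in Lemma 6.1. The choice of $K$ gives $KE\le c\,2^{-K}$, and the number of segments is at least

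$$2^{K-1}>\frac{c}{8\Gamma\log_2n}\ge\frac{n^{1/p}}{12\,\Gamma\log_2n}.\qquad\square$$

On this problem, forward substitution gives a feasible point satisfying (2.1) for any $\mu$. By Theorem 4.1(b), Algorithm 2 started there stays in $\mathcal N(f_p,2)$ and reduces the level by any fixed factor in $O(p\,n^{1/p})$ steps. For fixed $p$ and fixed $\Gamma\ge2$, the upper and lower bounds thus agree up to a factor $\log n$.

For the classical gauge the situation is much worse.

**Theorem 6.2** *Fix $p>2$. For all $n\ge2$ and $\Gamma\ge1$ there are a solvable, regular, $p$-nonexpansive problem of dimension $n$ and a number $\ell>0$ with the following property. Every polygonal curve in $\mathcal N(f_2,\Gamma)$ from level at least $2\Gamma\ell$ to level at most $\ell$ has at least $2^{n-2}$ segments. Each entry of the data is a rational number of $O(n+\log\Gamma)$ bits.*

**Proof:** Number the coordinates $0,1,\dots,K$, where $K=n-1$. Put

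$$t=\Big\lceil\frac{2\log_2(4\Gamma K2^K)}{p-2}\Big\rceil,\qquad c=2^{-t},\qquad a=1-2^{-\lfloor pt\rfloor},\qquad\ell=\sqrt{1-a^2}.$$

Impose $z_0=aw_0$, and impose (6.2) with $\bar w=w_0$. Since $a^p+c^p\le a+c^p\le1$, we have $\|A\|_p\le1$. The matrix $A$ is triangular with diagonal entries in $[0,1)$, so the problem is solvable and regular.

Here $f_2(x_0,y_0)=\sqrt{w_0^2-z_0^2}=\ell\,\bar w$. In $\mathcal N(f_2,\Gamma)$ the level therefore lies between $\ell\bar w$ and $\Gamma\ell\bar w$. By (6.1), we may take $E=2\Gamma\ell\le4\Gamma2^{-pt/2}$ in Lemma 6.1. The choice of $t$ gives $KE\le c\,2^{-K}$, and the lemma yields $2^{K-1}=2^{n-2}$ segments. □

The step-length rule of [8] keeps each whole segment in $\mathcal N(f_2,\Gamma)$, where $\Gamma^2$ is the ratio of its upper and lower centrality constants. So Theorem 6.2 applies to that algorithm when it is run on these nonmonotone problems.

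## 7 Concluding Remarks

For problems that are nonexpansive in $\ell_p$ with $p\ge2$, the dimension exponent of path following in the neighborhoods of Section 6 is exactly $1/p$. The familiar square root is the case $p=2$. For larger $p$, attaining the exponent requires a central path fitted to the norm.

Our contribution is this exponent, rather than polynomial solvability as such. If $\|A\|_p<1$, some diagonal rescaling makes the problem monotone (cf. [10]). Otherwise, separation would give a nonzero positive semi-definite $Z$ with $\mathrm{diag}(AZA^T)\ge\mathrm{diag}(Z)$. A centered Gaussian vector $v$ with covariance $Z$ would then satisfy $\mathbf E\|Av\|_p^p\ge\mathbf E\|v\|_p^p$, a contradiction. However, the rescaling has to be found, and the monotone theory then gives the exponent $1/2$.

The lower bounds do not cover methods that use a different gauge for each coordinate or that leave the neighborhood between iterates. Whether such methods can improve on $n^{1/p}$ for the whole class is left open. So is fast local convergence of Algorithm 2 on problems that are not regular.

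## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328, 2017.

[3] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14:1168–1190, 1993.

[4] L. Chen, R. Peng and D. Wang. 2-norm flow diffusion in near-linear time. In *Proceedings of FOCS*, 2021.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Prog.*, 113:1–14, 2008.

[6] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

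[7] A. Fischer and C. Kanzow. On finite termination of an iterative method for linear complementarity problems. *Math. Prog.*, 74:279–292, 1996.

[8] J. Ji, F. Potra, R. A. Tapia and Y. Zhang. An interior-point method with polynomial complexity and superlinear convergence for linear complementarity problems. Report CRPC-TR91170, Rice University, 1991.

[9] X. Jiang and Y. Zhang. A smoothing-type algorithm for absolute value equations. *J. Ind. Manag. Optim.*, 9:789–798, 2013.

[10] W. B. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proc. Amer. Math. Soc.*, 72:309–312, 1978.

[11] M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, 1991.

[12] M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Prog.*, 44:1–26, 1989.

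[13] V. A. Liskevich and Yu. A. Semenov. Some problems on Markov semigroups. In *Schrödinger Operators, Markov Semigroups, Wavelet Analysis, Operator Algebras*. Akademie Verlag, 1996.

[14] H. Ma, L. A. Végh and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 419:359–367, 2006.

[16] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.

[17] S. Xu and J. V. Burke. A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques. *Math. Prog.*, 86:91–103, 1999.

[18] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Math. Prog.*, 62:537–551, 1993.

[19] Y.-B. Zhao and D. Li. On a new homotopy continuation trajectory for nonlinear complementarity problems. *Math. Oper. Res.*, 26:119–146, 2001.
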